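\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\dv}{\mathbf d}
\newcommand{\ev}{\mathbf e}
\newcommand{\uv}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Vc}{\mathcal V}
\newcommand{\Wc}{\mathcal W}
\newcommand{\Xc}{\mathcal X}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{On the Value of a Second Query Round in\\ Device-to-Device Private Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the device-to-device (D2D) private caching model of Wan, Sun, Ji, Tuninetti and Caire, $K$ users with caches of $M$ files serve one another from a library of $N$ files. They broadcast short queries simultaneously and then broadcast coded payloads. We ask whether it matters that the queries are simultaneous. We keep the other formal constraints of the model: uniform files, arbitrary placement, independent local randomness, zero error, load measured by entropy, and perfect demand privacy that is not conditioned on the library.
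First, we find the optimal load at the minimum cache size $M=N/K$ for every query schedule and every collusion pattern. It is $N$ with one simultaneous round, even if nobody colludes. It is $\min(N,K)$ with two rounds, even if any $K-1$ users collude.
Second, for two users and two rounds we find the entire memory-load tradeoff for every $N$. For two users in the original one-round model, privacy costs no load if and only if $M\ge (N+1)/2$.
Finally, with two rounds and any collusion, the optimal load is within a factor of $6.03$ of the non-private shared-link optimum for all $M\geq N/K$. It tends to $K-\min\{1,(KM-N)/(K-1)\}$ as $N\to\infty$ with $K$ and $KM-N$ fixed.
The new schemes hide from each user the composition of its own cache. The converses allow nonlinear placement and delivery.
\end{abstract}

\section{Introduction}

When devices supply cached content to one another, every request is handled by other users. A device must be told what to transmit, yet it should not find out what its neighbors want. The instructions are negligible in size compared with the files, so they are usually treated as a detail of the protocol. This paper shows that their timing can change the load by an unbounded factor.

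\subsection{Earlier work}

\subsubsection{Caching without privacy}
Coded caching was introduced in \cite{MAN} for a server with a shared link, and the optimal load of that model is known to within a factor of $2.00884$ \cite{YMA}. The D2D version is due to \cite{JCM}. At $M=N/K$, the smallest cache size at which the users can hold the library, its load is at most $K-1$.

\subsubsection{Private caching over a shared link}
Demands can be hidden by virtual users \cite{WC,Kamath} or by privacy keys \cite{YT}. A server can also send the requested files in secretly assigned slots, which gives load $\min(N,K)$ with negligible caches \cite{GRKDK}. The two-user tradeoff is determined in \cite{GRKDK}, and further exact results appear in \cite{LLKL1,LLKL2}. The secret slots rely on the fact that a user cannot recognize a uniformly random file. Yan and Tuninetti \cite{YT} study a stronger constraint, conditioned on the library, which rules them out.

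\subsubsection{Private D2D caching}
The problem was first posed with a trusted server that coordinates the delivery \cite{Trusted}. Wan, Sun, Ji, Tuninetti and Caire \cite{WSJTC} replace the server by one round of simultaneous queries. Their virtual-user scheme is order optimal except possibly when $N>K$ and $M<2N/K$. Under uncoded placement and user collusion it is within a factor of $18$ everywhere. For two users they give a scheme that is within a factor of $3$ of the uncoded optimum and meets the non-private cut-set bound for $M\ge 3N/4$. Their privacy-aware converses assume uncoded placement, and they leave general placement open.

\subsection{D2D networks with interactive queries}
At $M=N/K$, every scheme in \cite{WSJTC} transmits the whole library. Remark~2 of \cite{WSJTC} presents the unbounded ratio $N/\min(N,K)$ as a cost of moving from a shared link to a D2D network. We ask whether this cost remains if the users may speak in turn, or speak twice, before they transmit.

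The answer depends on whether a user, or a coalition, can recompute its own payload for a demand that it did not make. We call this a \emph{replay}. At $M=N/K$, a member of a coalition that can replay must broadcast as much data as it stores. Any other user needs to broadcast at most one file's worth of data. Table~\ref{tab} lists some cases.

\begin{table}[ht]
\caption{Optimal load at $M=N/K$ for $N\ge K$, when any $T\le K-1$ users may collude.}
\label{tab}
\centering
\begin{tabular}{|l|c|}
\hline
Query schedule & Load\\ \hline
One simultaneous round, as in \cite{WSJTC} & $N$\\
Each user speaks once, in turn, and $T=1$ & $N/K+K-1$\\
Each user speaks once, in turn, and $T\ge2$ & $N$\\
A simultaneous round, then fewer than $T$ users speak again & $N$\\
A simultaneous round, then exactly $T$ users speak again & $TN/K+K-T$\\
A simultaneous round, then more than $T$ users speak again & $K$\\ \hline
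\end{tabular}
\end{table}

\subsection{Contributions}
All results are for uniform files, arbitrary placement, and the privacy and load definitions of \cite{WSJTC}.
\begin{enumerate}
\item[a)] \textbf{Minimum cache size.} Theorem~\ref{thm:min} gives the exact load at $M=N/K$ for every schedule and collusion pattern. It proves that the cost observed in \cite{WSJTC} is unavoidable with simultaneous queries, even with coded placement, and that one more round removes it. Theorem~\ref{thm:linear} shows that a replay forces a load linear in $N$ for any fixed $KM-N<1/K$.
\item[b)] \textbf{Two users.} Theorem~\ref{thm:two} gives the exact tradeoff with two query rounds for all $N$ and $M$. Corollary~\ref{cor:free} gives the exact cache size from which privacy is free, for every schedule.
\item[c)] \textbf{Any number of users.} If no coalition can replay, Theorem~\ref{thm:large} determines the load up to $O(1/N)$ for fixed $K$ and $KM-N$. Under the same condition, Theorem~\ref{thm:order} bounds the combined cost of privacy and D2D delivery by a factor of $6.03$.
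\end{enumerate}

\begin{rem}[Scope]
In our new schemes a user does not know which parts of the library it stores, and the queries do not announce the composition of the payloads. The formal constraints of \cite{WSJTC} permit this, although that paper describes its queries as announcing the composition. If privacy is conditioned on the library, the load at $M=N/K$ is $N$ for every schedule (Remark~\ref{rem:strong}). The overhead of our schemes is independent of the file size but exponential in $K$.
\end{rem}

\begin{rem}[Borrowed tools]
A replay is an instance of the residual-function leakage known in secure computation with limited interaction \cite{HLP,NIMPC,HIJKR}. Our tables adapt the one-time truth tables of \cite{IKMOP}. Storing data in a secret order is the basic device of oblivious RAM \cite{GO}, and the secret slots come from \cite{GRKDK}. Lemma~\ref{lem:key} is a special case of the secret-key bound of \cite{CN}. Equating entropies across demand vectors is standard in private caching \cite{GRKDK,YT}. What we add is the conversion of a replay into a tight load bound, the extraction of the required correlated randomness from the library, and the two-user schemes and converse.
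\end{rem}

\subsection{Paper organization}
Section~\ref{sec:model} gives the model and Section~\ref{sec:main} the results. Sections~\ref{sec:ach} and~\ref{sec:conv} contain the schemes and the converses, and Section~\ref{sec:end} concludes. Two proofs are in the appendices.

\subsection{Notation convention}
We write $[n]=\{1,\dots,n\}$ and $G_{\Sc}=(G_k:k\in\Sc)$. The subscript $-k$ stands for $[K]\setminus\{k\}$, and $x^+=\max(x,0)$. The total cache redundancy, in files, is
\[ \delta:=KM-N. \]

\section{System Model}\label{sec:model}

Let $K,N\ge2$ and $M\in[N/K,N]$. The library $F=(F_1,\dots,F_N)$ consists of independent files of $B$ uniform bits each. A \emph{schedule} is a fixed finite sequence of rounds, each with a set of speakers, in which every user speaks at least once. A \emph{collusion pattern} $\Tc$ is a family of nonempty proper subsets of $[K]$ that contains all singletons.

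\emph{Placement phase.} User $k$ has local randomness $P_k$. The variables $P_1,\dots,P_K,F$ are independent. The cache $Z_k$ is any function of $(P_k,F)$.

\emph{Delivery phase.} User $k$ demands file $d_k$. In each round, every speaker $k$ broadcasts a query that is a function of $(P_k,Z_k,d_k)$ and the queries of earlier rounds. Let $\ell$ collect all queries. Each user then broadcasts a payload $X_k$ that is a function of $(P_k,Z_k,\ell)$. The lengths of $P_k$ and $\ell$ do not grow with $B$. We write $\ell(\dv)$ and $X(\dv)=(X_k(\dv))_{k\in[K]}$ for the messages of the \emph{run} with demand vector $\dv$. All runs are defined on the same probability space.

\emph{Decoding.} User $k$ recovers $F_{d_k}$ without error from $(P_k,Z_k,d_k,\ell,X)$.

\emph{Privacy.} For every $\Sc\in\Tc$, the law of the \emph{view}
\begin{equation}\label{eq:view}
\big(P_{\Sc},Z_{\Sc},\ell(\dv),X(\dv)\big)
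\end{equation}
depends on $\dv$ only through $\dv_{\Sc}$. For independent demands of full support, this is the zero mutual information constraint of \cite{WSJTC}. Applying it to two singletons shows that the law of $X(\dv)$ does not depend on $\dv$.

A pair $(M,R)$ is achievable if there are such schemes with $\limsup_B H(Z_k)/B\le M$ for all $k$ and $\limsup_B\sum_kH(X_k)/B\le R$. Let $R^\star(M)$ be the infimum of the achievable loads for the given schedule and pattern. It is nonincreasing. It is also convex, since independent schemes can be run on separate parts of the files. The model of \cite{WSJTC} is the schedule with one round in which everybody speaks.

\begin{defn}
A coalition $\Sc$ \emph{can replay} user $i\in\Sc$ if no user outside $\Sc$ speaks in a round later than the first round of $i$. Let $\Rc_k$ be the set of users that can be replayed by some $\Sc\in\Tc$ with $k\in\Sc$. User $k$ is \emph{exposed} if $\Rc_k\neq\emptyset$. The number of exposed users is denoted by $E$.
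\end{defn}

With one simultaneous round, $E=K$. With two rounds in which everybody speaks, $E=0$ for every $\Tc$.

\section{Main Results}\label{sec:main}

\subsection{Results at and near the minimum cache size}

\begin{thm}[Exact load at minimum storage]\label{thm:min}
For every schedule and collusion pattern,
\[ R^\star(N/K)=\frac{EN+(K-E)\min(N,K)}{K}. \]
\end{thm}

Table~\ref{tab} follows by counting exposed users. If the users speak in turn, a coalition can replay exactly when it contains the last speaker. If a simultaneous round is followed by a second round, a coalition can replay exactly when it contains all speakers of the second round.

\begin{thm}[Converse for exposed users]\label{thm:linear}
For every schedule and collusion pattern,
\[ R^\star(M)\ge E\big(M-(N+1)\delta\big). \]
In particular, if $E\ge1$ and $K$ and $\delta<1/K$ are fixed, the load grows linearly in $N$.
\end{thm}

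\subsection{Results for two users}

\begin{thm}[Exact two-user tradeoff]\label{thm:two}
Let $K=2$ and $\delta=2M-N$. For every schedule,
\begin{equation}\label{eq:two}
R^\star(M)\ge\max\Big\{2-\frac{N\delta}{N-1},\ \ 2-\frac1N-\delta,\ \ 1-\frac{\delta}{N}\Big\}.
\end{equation}
Equality holds for all $M$ if $E=0$. It holds for every schedule if $\delta\ge1$.
\end{thm}

The corner points in the $(\delta,R)$ plane are $(0,2)$, $(1-\frac1N,1)$, $(1,1-\frac1N)$ and $(N,0)$. The last term of \eqref{eq:two} equals $2(1-M/N)$, which is the optimal two-user load without privacy \cite{JCM}. The middle term exceeds it when $\delta<1$. Hence we obtain the following.

\begin{cor}\label{cor:free}
For two users and any schedule, including that of \cite{WSJTC}, the private and non-private optimal loads coincide if and only if $M\ge(N+1)/2$.
\end{cor}

\subsection{Results for any number of users when nobody is exposed}

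\begin{thm}[Large libraries]\label{thm:large}
Let $N\ge K$ and $E=0$, and put $\bar R=K-\min\{1,\delta/(K-1)\}$. Then
\[ \bar R-\frac{(K-1)^2(1+\delta)}{N+K-2}\le R^\star(M)\le\bar R. \]
The lower bound holds for every schedule and collusion pattern.
\end{thm}

\begin{thm}[Order optimality]\label{thm:order}
Let $R_{\rm sl}(M)$ be the optimal worst-case load of the shared-link model without privacy. If $E=0$, then for all $K,N\geq 2$ and $M\in[N/K,N]$,
\[ R_{\rm sl}(M)\le R^\star(M)\le 6.03\,R_{\rm sl}(M). \]
\end{thm}

\section{Achievable Schemes}\label{sec:ach}

\subsection{Example}\label{sec:example}
Let $K=2$ and $M=N/2$, and suppose for the moment that a trusted coordinator is available. It picks a secret permutation $\pi$ of $[N]$. User 1 stores the first half of file $i$ at address $\pi(i)$, and user 2 does the same with the second half.

In the delivery phase the coordinator selects two distinct files that include both demands. It announces their addresses in random order and tells each user privately which of the two is its own. Each user broadcasts the contents of both addresses, so the load is $2$. A user sees its own file and one other random string. It cannot tell which file that string is, or whether anybody requested it.

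It remains to carry out the coordinator's work by broadcast queries, and to produce $\pi$ although the users share no randomness.

\subsection{Removing the coordinator}
A \emph{coordinated scheme} has a secret $\omega$, independent of $F$ and uniform on a finite set that does not depend on $B$. The cache $Z_k$ is a function of $(\omega,F)$ with at most $MB$ bits. User $k$ privately receives an \emph{encoding note} $\alpha_k(\omega,\dv)$ and a \emph{decoding note} $\beta_k(\omega,\dv)$, which are bit strings of fixed length. Its payload is a function of $(Z_k,\alpha_k)$, and the payloads have $RB$ bits in total. It decodes from $(Z_k,\alpha_k,\beta_k,d_k,X)$. The scheme is private if, for all $\Sc\in\Tc$, the law of $(Z_{\Sc},\alpha_{\Sc},\beta_{\Sc},X)$ depends only on $\dv_{\Sc}$. We ignore divisibility conditions on $B$, since everybody can cache a bounded number of leftover bits.

\begin{lem}\label{lem:compile}
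Let $N\ge K$. Suppose that a private coordinated scheme achieves $(M,R)$ and that, for every $k$, the note $\alpha_k$ does not depend on the demands of the users in $\Rc_k$. Then $R^\star(M)\le R$.
\end{lem}

We will derive $\omega$ from a few bits of the files. These bits must themselves be delivered to whoever demands them, without revealing $\omega$. The next lemma, proved in Appendix~\ref{app:seed}, provides this.

\begin{lem}\label{lem:seed}
Let $N\ge K$ and $c\ge1$. For files of $K2^Kc$ bits, there is a one-round scheme that is private against all proper coalitions, together with a function $s\in\{0,1\}^c$ of the files. For every $\dv$ and every proper coalition, $s$ is uniform and independent of the coalition's view.
\end{lem}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:compile}]
We first allow a dealer who acts only during placement.

\emph{Placement phase.} The dealer draws $\omega$ and fills the caches as in the coordinated scheme. It draws a uniform $\theta\in\mathbb Z_N^K$ and gives $\theta_k$ to user $k$. For every $k$ and every $\vv\in\mathbb Z_N^K$, it splits each of
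\[ \alpha_k(\omega,\vv-\theta)\qquad\text{and}\qquad\beta_k(\omega,\vv-\theta) \]
into $K$ shares that are uniform subject to having that XOR. All sharings are drawn independently, and each user stores one share of each.

\emph{Delivery phase.} In its first round, user $j$ announces $u_j=d_j+\theta_j \bmod N$. In its last round it knows $u_j$, and it knows $u_i$ for every $i$ who spoke in an earlier round. For each $k\ne j$, it then announces its share of the encoding note of $k$ at every $\vv$ that agrees with $\uv$ on these known coordinates. With its payload it sends, for each $k\ne j$, its share of the decoding note of $k$ at the single index $\uv$. No user reveals its shares of its own notes.

\emph{Decodability.} Since $\uv-\theta=\dv$, user $k$ obtains $\alpha_k(\omega,\dv)$ before it transmits and $\beta_k(\omega,\dv)$ before it decodes.

\emph{Privacy.} Fix $\Sc\in\Tc$. The set of shares that $\Sc$ sees is determined by $\uv$. The coalition sees all shares of a decoding note of $k$ only if $k\in\Sc$ and $\vv=\uv$.

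Suppose it sees all shares of the encoding note of $k$ at $\vv$. Then $k\in\Sc$, and every user outside $\Sc$ announced its share. If $v_i\ne u_i$, it follows that $i\in\Sc$ and that nobody outside $\Sc$ spoke after the first round of $i$. Thus $i\in\Rc_k$. By hypothesis, the shared value equals $\alpha_k(\omega,\dv)$.

So every complete sharing has a note of the coordinated view as its XOR, while the visible shares of an incomplete sharing are uniform and independent of everything else in the view. The pair $(\theta_{\Sc},\uv)$ is independent of $(\omega,F)$, and its law depends only on $\dv_{\Sc}$. The whole view can therefore be generated from the coordinated view and $\dv_{\Sc}$, which proves privacy.

\emph{Removing the dealer.} The dealer's choices are a function of a uniform element of $\mathbb Z_\Lambda$, for some $\Lambda$ independent of $B$. Call the first $K2^Kc$ bits of each file its header and the rest its body. Deliver the headers by Lemma~\ref{lem:seed}, each user sending that query in its first round.

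Read $s$ as an integer. If $s<\Lambda\lfloor 2^c/\Lambda\rfloor$, use $s\bmod\Lambda$, which is then exactly uniform, to run the above scheme on the bodies. Otherwise user $k$ stores the $k$-th of $K$ equal parts of every body and broadcasts all of it. Every cache holds one bit indicating the case. Each cache is now a function of $(P_k,F)$.

For fixed $\dv$, the body part of a view is a function of $s$ and the bodies. By Lemma~\ref{lem:seed} it is independent of the header part. The law of each part depends only on $\dv_{\Sc}$, so privacy is perfect. Decoding never fails, and all overheads are independent of $B$. The second case has probability less than $\Lambda2^{-c}$, so the load is at most $R+N\Lambda2^{-c}$. Since $c$ is arbitrary, $R^\star(M)\le R$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:min}: achievability}
Split file $i$ into $K$ equal pieces $W_{i,1},\dots,W_{i,K}$. If $N\le K$, user $k$ stores and broadcasts $(W_{i,k})_{i\in[N]}$, and the load is $N$. Let now $N>K$. The secret $\omega$ consists of independent uniform permutations $\pi$ of $[N]$ and $\rho$ of $[K]$.

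\emph{Placement phase.} User $k$ stores a list $L_k$. If it is exposed, $L_k[i]=W_{i,k}$. Otherwise $L_k[\pi(i)]=W_{i,k}$.

\emph{Delivery phase.} By a fixed rule, choose a $K$-subset of $[N]$ that contains all demands, and order it by $\rho$ as $(g_1,\dots,g_K)$. An exposed user gets an empty encoding note and broadcasts its whole list. Every other user gets the note $\alpha=(\pi(g_1),\dots,\pi(g_K))$ and broadcasts the entries at these addresses. The decoding note $\beta_k$ is the position of $d_k$ in $(g_1,\dots,g_K)$. With $d_k$ and $\beta_k$, user $k$ finds all pieces of its file among the payloads.

\emph{Privacy.} The view of $\Sc$ is a function of $(L_{[K]},\alpha,\beta_{\Sc})$. Given $(\pi,\rho)$, the lists are uniform. Given $\rho$, the note $\alpha$ is a uniform sequence of $K$ distinct addresses. Finally, $\beta_{\Sc}$ assigns uniformly random distinct positions to the distinct entries of $\dv_{\Sc}$. The joint law thus depends only on $\dv_{\Sc}$.

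\emph{Performance.} The load is $EN/K+(K-E)$. Exposed users have constant encoding notes, so Lemma~\ref{lem:compile} applies. \hfill$\square$

If everybody speaks twice, the second query of a user has only $(K-1)K\lceil\log_2N\rceil$ bits.

\subsection{Proof of Theorem~\ref{thm:two}: achievability}
The point $(\delta,R)=(N,0)$ is trivial, and $(0,2)$ follows from Theorem~\ref{thm:min} when $E=0$. We construct coordinated schemes for the other two corners.

Each user \emph{owns} one half of every file. The two halves are handled independently and symmetrically, so we describe one. Let $i$ be the demand of the owner and $j$ the demand of the other user, the \emph{receiver}.

\emph{File partitioning.} Split each half-file into $N$ symbols of $B/(2N)$ bits. Let $\Vc$ be the binary vector space with basis $\{e_{x,y}:x,y\in[N]\}$. Put $\Fc_x=\spn\{e_{x,y}:y\in[N]\}$ and $t_x=e_{x,x}$. We use one of the following choices of a cache space $\Wc$ and a payload space $\Xc$:
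\begin{align}
\Wc&=\spn\{t_x:x\in[N]\}, &\Xc&=\spn\{e_{j,x}+t_x:x\ne j\};\label{eq:s1}\\
\Wc&=\spn\{t_x+t_y:x,y\in[N]\}, &\Xc&=\spn\big(\{t_i\}\cup\{e_{j,x}+t_x+t_j:x\ne j\}\big).\label{eq:s2}
\end{align}
The pair $(\dim\Wc,\dim\Xc)$ is $(N,N-1)$ in \eqref{eq:s1} and $(N-1,N)$ in \eqref{eq:s2}. In both cases $\Fc_j\subseteq\Wc+\Xc$.

\emph{Placement phase.} The secret consists of independent uniform ordered bases of $\Vc$, of $\Wc$, of each $\Fc_x$, and of each possible payload space. Let $\phi$ be the linear map on $\Vc$ that sends the chosen basis of $\Fc_x$ to the $N$ symbols of file $x$, for every $x$. Since the files are uniform, $\phi$ is a uniform linear map and is independent of the secret. The owner stores the image under $\phi$ of the basis of $\Vc$, and the receiver stores the image of the basis of $\Wc$.

\emph{Delivery phase.} The owner's encoding note expresses the basis of $\Xc$ in the basis of $\Vc$, and the owner broadcasts the image of the basis of $\Xc$. Associate the triple $(\Vc,\Xc,\Fc_i)$ with the owner and the triple $(\Wc,\Xc,\Fc_j)$ with the receiver. A user's decoding note is the space of all linear relations among the three chosen bases of its triple. Both users can then decode.

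\emph{Privacy.} Given the secret, the images of the three bases are uniform subject to these relations. The encoding note is also determined by the relations. Hence the law of a user's view is determined by the law of its relation space. Since the bases are uniform, this law depends only on the triple up to linear isomorphism. We must show that the isomorphism class does not depend on the other user's demand.

The class of the owner's triple is determined by $\dim(\Xc\cap\Fc_i)$. In \eqref{eq:s1}, every nonzero vector of $\Xc$ has nonzero components in two different files, so this dimension is $0$ for all $j$. In \eqref{eq:s2}, $\Xc\cap\Fc_i=\spn\{t_i\}$ for all $j$. Indeed, the terms $e_{j,x}$ cannot be cancelled if $j\ne i$, and the terms $t_x$ with $x\neq j$ cannot be cancelled if $j=i$.

The receiver's triple does not depend on $i$ in \eqref{eq:s1}. In \eqref{eq:s2}, $\Wc\cap\Fc_j=0$ and $\Wc+\Xc=\Wc\oplus\Fc_j$. As $\dim\Xc=\dim\Fc_j$, the space $\Xc$ is the graph of a linear map $\Fc_j\to\Wc$, and the class is determined by the rank of this map. Its kernel $\Xc\cap\Fc_j$ is spanned by $t_j$ if $i=j$ and by $e_{j,i}+t_j$ if $i\ne j$. The rank is $N-1$ in both cases.

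\emph{Performance.} Over the two halves, $\delta=\dim\Wc/N$ and $R=\dim\Xc/N$. If $E=0$, Lemma~\ref{lem:compile} gives both corners. In \eqref{eq:s1} the encoding note does not depend on the owner's demand. Since $\Rc_k\subseteq\{k\}$ when $K=2$, the lemma gives the corner $(1,1-\frac1N)$ for every schedule. Convexity completes the proof. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:large}: achievability}
The point $(\delta,R)=(K-1,K-1)$ is achieved against all coalitions by the privacy-key scheme of \cite{YT}, in the D2D form of \cite[Remark 4]{WSJTC}. User $k$ draws a uniform $p_k\in\{0,1\}^N$. It stores all pieces $W_{i,k}$ and the keys $\bigoplus_ip_{k,i}W_{i,j}$ for $j\ne k$. Its query $q_k$ is $p_k$ with entry $d_k$ flipped, and each $j\ne k$ answers with $\bigoplus_iq_{k,i}W_{i,j}$. Theorem~\ref{thm:min} gives the point $(0,K)$. Convexity and monotonicity yield $R^\star\le\bar R$. \hfill$\square$

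\section{Converse Bounds for Arbitrary Cache Placement}\label{sec:conv}

\subsection{Example}
Suppose that the scheme of Section~\ref{sec:example} were run with simultaneous queries and $N\ge3$. Having heard the query of user 2, user 1 can compute the pair of addresses that it would have sent for each of its $N$ possible demands. The address $\pi(d_2)$ lies in every pair, and no other address does. User 1 also knows which address holds its own file, so it learns whether $d_1=d_2$.

To hide this event, the address of the user's own file would have to occur in every replay, whatever that file is. The payload would then contain the whole cache. We now express this argument through entropies.

\subsection{Preliminaries}
Fix a sequence of schemes with cache size $M$. Let $U_k$ consist of $Z_k$, all of $P_{[K]}$, and the queries of all $N^K$ runs. The added variables have entropy $o(B)$. Pass to a subsequence along which all joint entropies of the variables $F_i$, $U_k$ and $X_k(\dv)$, divided by $B$, converge. In this section $H$ and $I$ denote these limits.

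Every $X_k(\dv)$ is a function of $U_k$, and $F_{d_k}$ is a function of $(U_k,X_{-k}(\dv))$. Hence $U_{[K]}$ determines $F$, and
\begin{equation}\label{eq:basic}
H(U_k)\le M,\qquad H(U_{[K]})=N,\qquad H(F|U_{-k})\ge N-(K-1)M=M-\delta.
\end{equation}
Put $R_k=H(X_k(\dv))$, which does not depend on $\dv$. It suffices to bound $R=\sum_kR_k$ from below.

We use Han's inequality \cite{Han}: if $\Dc$ is a uniform $r$-subset of $[n]$, then the mean of $H(G_{\Dc}|A)$ is at least $\frac rnH(G_{[n]}|A)$.

\begin{lem}\label{lem:key}
Let $Y=(Y_1,\dots,Y_p)$, where $Y_l$ is a function of $A_l$. If $G$ is a function of $(A_l,Y)$ for every $l\in[p]$, then
\[ (p-1)H(G|Y)\le\sum_lH(A_l)-H(A_{[p]}). \]
\end{lem}
\begin{IEEEproof}
We have $H(A_l)\ge H(Y_l)+H(A_l|Y)=H(Y_l)+H(G|Y)+H(A_l|Y,G)$. The sum over $l$ is at least $H(Y)+pH(G|Y)+H(A_{[p]}|Y,G)$, which equals $H(A_{[p]})+(p-1)H(G|Y)$.
\end{IEEEproof}

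\begin{lem}\label{lem:same}
The law of $(F_i,X(\dv))$ is the same for all runs in which some user demands file $i$. In these runs, $H(F_i|X(\dv))\le\delta/(K-1)$.
\end{lem}
\begin{IEEEproof}
If $d_k=i$, the pair is a fixed function of the view of user $k$. By privacy, it has the same law as in the run $(i,\dots,i)$. In that run, apply Lemma~\ref{lem:key} to $U_1,\dots,U_K$ and use \eqref{eq:basic}.
\end{IEEEproof}

\begin{lem}[Replay]\label{lem:replay}
Suppose that $\Sc$ can replay $i$, and that $\dv$ and $\dv'$ differ at most in entry $i$. Then $X_{\Sc}(\dv')$ is a function of the view of $\Sc$ in run $\dv$, and this function depends only on $\dv'_{\Sc}$.
\end{lem}
\begin{IEEEproof}
The two runs have the same queries before the first round of $i$. In that round, only the query of $i$ can differ. Nobody outside $\Sc$ speaks later, so all queries from outside $\Sc$ agree. From these queries, $(P_{\Sc},Z_{\Sc})$ and $\dv'_{\Sc}$, the coalition computes its own queries in run $\dv'$ round by round, and then its payloads.
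\end{IEEEproof}

\subsection{Proofs of Theorem~\ref{thm:linear} and of the converse in Theorem~\ref{thm:min}}
Let $k$ be exposed. Choose $\Sc\in\Tc$ that contains $k$ and can replay some user $i$, and choose $j\notin\Sc$. Fix a demand vector $\dv$. For a file index $x$, form $\dv'$, $\ev$ and $\ev'$ from $\dv$ by setting to $x$, respectively, entry $i$, entry $j$, and both entries.

The views of $\Sc$ in runs $\dv'$ and $\ev'$ have the same law. In both, user $i$ decodes $F_x$. Since $\dv_{\Sc}=\ev_{\Sc}$, Lemma~\ref{lem:replay} shows that
\begin{equation}\label{eq:swap}
\big(F_x,X_{\Sc}(\dv),X_{\Sc^c}(\dv')\big)\quad\text{and}\quad\big(F_x,X_{\Sc}(\ev),X_{\Sc^c}(\ev')\big)
\end{equation}
have the same law.

The file $F_x$ is a function of $(U_{\Sc},X_{\Sc^c}(\ev'))$, because user $i$ demands it in run $\ev'$. It is also a function of $(U_{\Sc^c},X_{\Sc}(\ev))$, because user $j$ demands it in run $\ev$. Lemma~\ref{lem:key} for the two parties $U_{\Sc}$ and $U_{\Sc^c}$ gives $H(F_x|X_{\Sc}(\ev),X_{\Sc^c}(\ev'))\le\delta$.

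The payloads of users other than $k$, in all runs, are functions of $U_{-k}$. Therefore \eqref{eq:swap} yields
\[ H(F_x|X_k(\dv),U_{-k})\le H(F_x|X_{\Sc}(\dv),X_{\Sc^c}(\dv'))\le\delta. \]
The conditioning on the left does not depend on $x$. Summing over $x$ gives $H(F|U_{-k})\le R_k+N\delta$, and so by \eqref{eq:basic}
\begin{equation}\label{eq:exposed}
R_k\ge M-(N+1)\delta .
\end{equation}
Summing over the exposed users proves Theorem~\ref{thm:linear}.

Now let $\delta=0$ and $n=\min(N,K)$, and let $k$ be any user. For an $n$-subset $\Dc$ of $[N]$, take a run whose set of demands is $\Dc$. By Lemma~\ref{lem:same}, $H(F_{\Dc}|X)=0$, and hence $R_k\ge H(F_{\Dc}|U_{-k})$. Han's inequality and \eqref{eq:basic} give $R_k\ge n/K$. Exposed users satisfy $R_k\ge N/K$ by \eqref{eq:exposed}. Adding these bounds proves Theorem~\ref{thm:min}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:large}: converse}
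Let $J_{k,i}=I(X_k;F_i,X_{-k})$, evaluated in any run in which $i$ is demanded. It is well defined by Lemma~\ref{lem:same}. The chain rule and the same lemma give
\begin{equation}\label{eq:J}
J_i:=\sum_kJ_{k,i}\ \ge\ I(F_i;X)\ \ge\ \mu:=\Big(1-\frac{\delta}{K-1}\Big)^+.
\end{equation}
Take a run in which user $k$ demands $i$ and the other users demand the files of a $(K-1)$-subset $\Dc$ of $[N]\setminus\{i\}$. Then
\[ R_k-J_{k,i}=H(X_k|F_i,X_{-k})\ge H(X_k|F_i,U_{-k})\ge H(F_{\Dc}|F_i,U_{-k}). \]
Averaging over $\Dc$ by Han's inequality and summing over $k$, we obtain
\begin{equation}\label{eq:first}
(N-1)(R-J_i)\ge(K-1)\sum_kH(F|F_i,U_{-k}).
\end{equation}
A run in which another user demands $i$ shows that $H(F_i|U_{-k})\le R_k$. By \eqref{eq:basic}, the sum in \eqref{eq:first} is therefore at least $K(M-\delta)-R=N-(K-1)\delta-R$. Thus
\begin{equation}\label{eq:general}
(N+K-2)R\ge(N-1)\mu+(K-1)\big(N-(K-1)\delta\big).
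\end{equation}
Since $\bar R=K-1+\mu$, this says that
\[ (N+K-2)(\bar R-R)\le(K-1)(\mu+K-2)+(K-1)^2\delta. \]
The theorem follows from $\mu\le1$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:two}: converse}
Write $U=U_1$ and $V=U_2$. Let $X^{ij}$ and $Y^{ij}$ be the payloads of users 1 and 2 in the run $(i,j)$. Put
\[ \eta_i=H(F_i|U)+H(F_i|V)-1. \]
A letter without its file subscript will denote the mean over $i\in[N]$.

Decoding gives $R\ge1+\eta_i$. Subadditivity and \eqref{eq:basic} give $N(1+\eta)\ge N-\delta$. This proves the third bound in \eqref{eq:two}. The second bound follows from \eqref{eq:general} with $K=2$ and $\mu\ge1-\delta$.

For $N=2$, the first bound follows from Lemma~\ref{lem:same} in the run $(1,2)$, which gives $2\le R+2\delta$. For $N\ge3$ we combine two inequalities in which $\eta$ has opposite signs. Both use
\begin{equation}\label{eq:zeta}
I(U;V|F_i)=H(U)+H(V)-N+\eta_i\le\delta+\eta_i.
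\end{equation}

\emph{First inequality.} For $K=2$, the sum in \eqref{eq:first} equals $N-1-I(U;V|F_i)$. Averaging over $i$ gives
\begin{equation}\label{eq:A}
(N-1)(R-1-J)\ge-\delta-\eta.
\end{equation}

\emph{Second inequality.} Let $a_i=I(F_i;X^{ii})+I(F_i;Y^{ii})$. Fix $j$, and put $G=(X^{ij})_{i\ne j}$ and $G'=(Y^{ji})_{i\ne j}$. For $i\ne j$ define
\[ w_{ij}=I(X^{ij};V)+I(Y^{ji};U),\qquad g_{ij}=H(X^{ij}|V,F_j)+H(Y^{ji}|U,F_j). \]
Each of $(V,X^{ij})$ and $(U,Y^{ji})$ determines $F_j$, so
\begin{equation}\label{eq:split}
R=w_{ij}+(1+\eta_j)+g_{ij}.
\end{equation}
Since $G$ is a function of $U$ and $G'$ is a function of $V$,
\begin{align}
H(G,G'|F_j)&=H(G|V,F_j)+H(G'|U,F_j)+I(G;V|F_j)+I(G';U|G,F_j)\nonumber\\
&\le\sum_{i\ne j}g_{ij}+I(G;V|F_j)+I(V;U|G,F_j)
=\sum_{i\ne j}g_{ij}+I(U;V|F_j).\label{eq:up}
\end{align}
In the other direction, independence of the files gives
\begin{align}
H(G,G'|F_j)&\ge\sum_{i\ne j}I(F_i;X^{ij},Y^{ji})\nonumber\\
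&\ge\sum_{i\ne j}\big[I(F_i;X^{ij})+I(F_i;Y^{ji})-I(X^{ij};Y^{ji})\big]\ge\sum_{i\ne j}(a_i-w_{ij}).\label{eq:down}
\end{align}
The last step uses Lemma~\ref{lem:same}, as $i$ is demanded in both runs, and the bound $I(X^{ij};Y^{ji})\le I(X^{ij};V)$. From \eqref{eq:zeta} and \eqref{eq:split}--\eqref{eq:down},
\[ \sum_{i\ne j}a_i\le(N-1)(R-1-\eta_j)+\delta+\eta_j. \]
Averaging over $j$ yields
\begin{equation}\label{eq:B}
(N-1)(R-1-a)\ge-\delta+(N-2)\eta.
\end{equation}

\emph{Combination.} If $\eta\le0$, then \eqref{eq:A} and \eqref{eq:J} give $R\ge2-\delta-\delta/(N-1)$, which is the first bound.

Let $\eta>0$. In the run $(i,i)$, both $J_{1,i}+I(F_i;Y^{ii})$ and $J_{2,i}+I(F_i;X^{ii})$ are at least $I(F_i;X^{ii},Y^{ii})\ge1-\delta$. Hence $J+a\ge2(1-\delta)$. Adding \eqref{eq:A} and \eqref{eq:B}, we get
\[ 2(N-1)(R-2+\delta)\ge-2\delta+(N-3)\eta\ge-2\delta, \]
which is the same bound. \hfill$\square$

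\begin{rem}[Privacy conditioned on the library]\label{rem:strong}
Suppose that $F$ is added to the view \eqref{eq:view}, as in \cite{YT}. Then the law of $(F,X(\dv))$ does not depend on $\dv$. The same is true if the queries are independent of $F$ and specify each payload as a function of $F$. In either case the bound of Lemma~\ref{lem:same} holds for all files in a single run. Hence $R\ge\sum_iI(F_i;X)\ge N(1-\delta/(K-1))$ for every schedule.
\end{rem}

\section{Conclusions}\label{sec:end}
Under the privacy constraint of \cite{WSJTC}, the unbounded cost of D2D delivery at minimum storage is caused by the query schedule. We determined the load at that point for all schedules and collusion patterns. For schedules with no exposed user, we found the full two-user tradeoff and a constant-factor bound for any number of users. The exact tradeoff for $K\ge3$ and $N/K<M<N$ is not determined here, nor is the two-user tradeoff for $0<\delta<1$ when a user is exposed. It would also be useful to replace our tables by a construction whose overhead is polynomial in $K$.

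\appendices
\section{Proof of Lemma~\ref{lem:seed}}\label{app:seed}
Each user retrieves its file in the manner of the point $M=3N/4$ of Scheme~B in \cite{WSJTC}. The caches are arranged so that some string always escapes a proper coalition.

Split file $i$ into $c$-bit strings $h_{i,j,v}$, indexed by $j\in[K]$ and $v\in\{0,1\}^K$. Let $s$ be the XOR of all strings of all files. Write $v[k\leftarrow b]$ for $v$ with entry $k$ set to $b$.

\emph{Placement phase.} User $k$ draws a uniform $P_k=p_k\in\{0,1\}^N$. It stores $h_{i,j,v}$ if $j=k$ or $v_k=p_{k,i}$.

\emph{Delivery phase.} The query $q_k$ is $p_k$ with entry $d_k$ flipped. For every $k\ne j$ and every $v$, user $j$ broadcasts
\[ \bigoplus_{i\in[N]}h_{i,j,v[k\leftarrow q_{k,i}]}. \]
User $k$ stores every term with $i\ne d_k$. It thus recovers all strings of $F_{d_k}$ that it lacks.

\emph{Privacy.} The view of $\Sc$ is a fixed function of $(F,p_{\Sc},q_{[K]})$. The queries of users outside $\Sc$ are uniform and independent of $(F,p_{\Sc})$. Hence the law of the view depends only on $\dv_{\Sc}$.

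\emph{Secrecy of $s$.} Fix $\dv$ and $j\notin\Sc$, and condition on $p_{[K]}$. Since $N\ge K$, some file $i$ is demanded by no user other than possibly $j$. Let $v_k=1-p_{k,i}$ for all $k$. No user $k\ne j$ stores $h_{i,j,v}$. This string occurs in no payload either, because $q_{k,i}=p_{k,i}\ne v_k$ for all $k\ne j$. The view is therefore a function of $p_{[K]}$ and the remaining strings. Given these, $s$ is uniform. \hfill$\square$

\section{Proof of Theorem~\ref{thm:order}}
A server that holds the library can imitate any D2D scheme. Repeating the scheme on independent blocks and compressing turns entropies into lengths, with vanishing error. Hence $R_{\rm sl}\le R^\star$.

For $K=2$, Theorem~\ref{thm:min}, convexity and the cut-set bound give $R^\star\le4(1-M/N)\le4R_{\rm sl}$. Let $K\ge3$. We use two published results, writing their loads as sums by Pascal's rule.
\begin{itemize}
\item For integers $0\le r\le K$ and $j\in[K]$, let $b_j(r)=\binom{K-j}{r}/\binom Kr$, and let $b_j(r)=0$ for $j>K$. Let $Q$ be the lower convex envelope of the points $(r,\sum_{j\le N}b_j(r))$. Then $R_{\rm sl}(M)\ge Q(KM/N)/2.00884$ \cite[Theorem 1]{YMA}.
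\item Let $D=(K-1)N$ and $t\in\{0,\dots,D\}$. With simultaneous queries and against all coalitions, the load $\sum_{j\le N}\binom{D-j}{t}/\binom Dt$ is achievable at $M=(N+t)/K$ \cite[Theorem 1]{WSJTC}. That scheme works under any schedule, with each user sending its query in its first round.
\end{itemize}
For $j\le K$ we have $b_j(r)=\binom{K-r}{j}/\binom Kj$, which is convex in $r$. So $Q$ interpolates linearly between consecutive integers. Since $R^\star$ is convex and $3\cdot2.00884<6.03$, it suffices to prove $R^\star(rN/K)\le3Q(r)$ for $r\in[K]$. Both sides vanish at $r=K$.

For $r=1$, put $n=\min(N,K)$. Then
\[ Q(1)=\frac{n(2K-n-1)}{2K}\ge\frac{n(K-1)}{2K}\ge\frac n3, \]
and Theorem~\ref{thm:min} gives $R^\star(N/K)=n$.

For $2\le r<K$, take $t=(r-1)N$ and $x=1-t/D=(K-r)/(K-1)$. As $\binom{D-j}{t}/\binom Dt\le x^j$, we have $R^\star(rN/K)\le\sum_{j\le N}x^j$. When $b_j(r)>0$, the ratio $b_{j+1}(r)/b_j(r)=(K-j-r)/(K-j)$ is at most $x$. Thus $b_j(r)/x^j$ is nonincreasing in $j$, and
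\[ \frac{Q(r)}{\sum_{j\le N}x^j}\ge\frac{\sum_{j\ge1}b_j(r)}{\sum_{j\ge1}x^j}=\frac{(K-r)/(r+1)}{(K-r)/(r-1)}\ge\frac13. \]
This completes the proof. \hfill$\square$

\end{document}
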